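# A Good–Turing theorem for case-based inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case-based inference (CBI) uses a base of solved cases to propose a credible set of solutions for a new problem. Anthony and Ratsaby modelled a CBI hypothesis as a pair of classifiers, and bounded its error in terms of covering numbers, for distributions with separated modes. In this paper we estimate the error itself, from the case base alone and for every distribution. At a given resolution the $m$ cases are the edges of a graph, and the strongest consistent hypothesis is their transitive closure. We prove that, with probability $1-\delta$, its error is within $O(\sqrt{\ln(2/\delta)/m})$ of the proportion of cases that are bridges. The constant is absolute and the rate is optimal. We deduce an error bound for all large-width hypotheses that involves no covering numbers. The proof rests on a large-deviation bound for contacts between percolation clusters in an arbitrary weighted graph.

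## 1 Introduction and related work

A case-based reasoner meets a new problem by consulting problems it has already solved. In Hüllermeier's formulation [1], called *case-based inference*, it returns a credible set of solutions, and learning means finding the strongest hypothesis consistent with the stored cases. Anthony and Ratsaby [2] introduced a much richer class of hypotheses and sought error bounds that depend on the case base at hand. Their bounds assume that solutions fall into separated modes, and they grow with the number of modes and with the covering numbers of both spaces. They also apply only beyond an unknown sample size, which the authors relate to percolation.

In this paper we ask what a case base reveals about its own error without such assumptions. We show that a leave-one-out count estimates the error as accurately, up to a constant factor, as an independent test sample of the same size.

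Good [3] estimated the probability of an unseen outcome by the proportion of outcomes seen once. McAllester and Schapire [4] proved high-probability bounds for that estimate. Our problem differs in that an unseen case may be implied by an arbitrarily long chain of stored ones. Theirs is the special case in which the graph is a matching.

The strongest hypothesis is the output of the closure algorithm [5]. The sampling argument of Karger, Klein and Tarjan [6] bounds its mean error in terms of the number of vertices. Campi and Garatti [7] obtain two-sided bounds for compression schemes under non-degeneracy conditions. These conditions fail here, since the individually indispensable cases do not determine the hypothesis.

Leave-one-out estimates are usually analysed through stability [8, 9, 10]. The general exponential bounds of that theory need uniform stability, which also fails here: one case can join two large components, or close a long path into a cycle.

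Our tools come from percolation. Aizenman, Kesten and Newman [11] bounded the contact between clusters by the square root of their size; a related square-root bound is due to Moore and Shannon [12]. Cerf [13] improved the corresponding exponent for the radius on $\mathbb Z^d$, and Hutchcroft [14] improved the exponent for the volume, assuming a power-law tail for cluster sizes. See also [15] for Gaussian bounds on pivotal sets. We need a gain in the exponent on every weighted graph, holding with exponentially high probability. We borrow the exploration martingale from [11, 14] and a change of intensity from Newman [16]. The idea that only contacts between large clusters matter under a small change of intensity appears, for the plane, in [17]. Our last step is in the spirit of Chatterjee's use of Stein's method [18].

Section 2 recalls the framework and describes our contribution. Section 3 sets up the probabilistic model. Section 4 proves the percolation estimate, and Section 5 applies it to the leave-one-out count. Section 6 gives the error bounds.

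## 2 Case-based inference (CBI)

### 2.1 The framework of Anthony and Ratsaby

There is a problem space $\mathcal X$ and a solution space $\mathcal Y$, which we take to be separable metric spaces of finite diameter. The case base $\xi=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from a distribution $Q$. A *hypothesis* is a pair $h=[h_1,h_2]$ of measurable classifiers, on $\mathcal X$ and on $\mathcal Y$, with a common finite set of labels. Its credible set and its error are
$$C_h(x)=\{y:h_2(y)=h_1(x)\},\qquad \mathrm{err}(h)=Q\big(h_1(X)\ne h_2(Y)\big).$$
The *width* $w_{h_1}(x)$ is the distance from $x$ to the set of points with a different label, and similarly for $h_2$. As in [1], a hypothesis is *stronger* than another if its credible sets are contained in those of the other.

### 2.2 Our contribution

Divide each space into cells, and regard a case as an edge between its problem cell and its solution cell. Theorem 6.1 states that the strongest consistent hypothesis $h^\xi$ satisfies, with probability at least $1-\delta$,
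$$\left|\mathrm{err}(h^\xi)-\frac{\text{number of bridges}}{m}\right|\le A\sqrt{\frac{\ln(2/\delta)}m}.$$
The constant $A$ does not depend on $Q$, on the spaces, or on the number of cells, which may be infinite. Bridges can be counted in linear time. Since the failure probability is exponentially small, the theorem also yields a bound that holds simultaneously for all hypotheses and all widths (Theorem 6.2).

Closure algorithms in general have no such property. If the cases are $m$ Gaussian vectors in $\mathbb R^m$ and inference is by linear span, then the leave-one-out error is $1$ and the true error is $0$.

## 3 A probabilistic set-up for CBI

### 3.1 The strongest hypothesis and its error

Fix countable measurable partitions of $\mathcal X$ and $\mathcal Y$ into *cells*. They may come from covers of the spaces, or from the labeling procedure of [2] applied to an independent set of cases. The *case graph* has the cells as vertices and one edge for each case, with parallel edges retained.

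The hypothesis $h^\xi$ labels each occupied cell by its connected component. Unoccupied problem cells receive one further label, and unoccupied solution cells another. A hypothesis that is constant on cells and correct on $\xi$ is constant on components. So $h^\xi$ is the strongest such hypothesis, and its error is the largest among them.

This error is the probability that a new case joins two different components. A stored case is mispredicted by the hypothesis built from the other cases exactly when it is a *bridge*, that is, when its removal disconnects its ends. Let $L(\xi)$ be the number of bridges.

### 3.2 Networks

Until Section 6 we use a Poisson number of cases. A *network* is a finite graph $(V,E)$, possibly with loops and parallel edges, with weights $\mu_e\ge0$. Throughout, $n$ is an upper bound on the total weight $\mu(E)$. The configuration $\omega$ contains $\omega_e$ *copies* of $e$, where the $\omega_e$ are independent Poisson variables with means $\mu_e$. Sums over $e\in\omega$ run over copies. We use the Mecke formula [19],
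$$\mathbb E\sum_{e\in\omega}F(e,\omega-e)=\sum_e\mu_e\,\mathbb E F(e,\omega),\tag{1}$$
and its iterates.

Let $\omega^t$ be obtained by deleting each copy independently with probability $t$. Then $\omega^t$ and $\omega-\omega^t$ are independent configurations with weights $(1-t)\mu$ and $t\mu$.

A *cluster* is the vertex set of a component of $(V,\omega)$. Write $C_v$ for the cluster of $v$, and $C(S)$ for the union of the clusters meeting $S$. An edge is *external* if its ends are in different clusters. Let $U(\omega)$ be the weight of the external edges, and $L(\omega)$ the number of copies that are bridges.

Let $\deg v$ be the weight of the edges at $v$, and let $\mathrm{vol}\,B=\sum_{v\in B}\deg v$. Let $E_B$ be the set of edges with an end in $B$, so that $\mu(E_B)\le\mathrm{vol}\,B\le2n$. For disjoint $B,B'$, let $\mu(B,B')$ be the weight of the edges between them.

Given a set $T\subseteq V$ of *terminals*, a cluster is *anchored* if it meets $T$ and *free* otherwise. Let $\Pi_T(\omega)$ be the set of edges joining two different anchored clusters. A *ghost set* $\mathcal G$ of density $g$ contains each vertex $v$ independently with probability $1-e^{-g\deg v}$, independently of $\omega$. It misses $B$ with probability $e^{-g\,\mathrm{vol}B}$.

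We write $a\lesssim b$ when $a$ is at most an absolute constant times $b$, and $\|\cdot\|_k$ for the $L^k$ norm.

## 4 Contacts between clusters in a network

Our aim in this section is Theorem 4.5, which bounds the high moments of $\mu(\Pi_T)$.

### 4.1 Exploring clusters

Put $H(B)=\mu(E_B)-\omega(E_B)$. The first lemma is standard [11, 14].

**Lemma 4.1** *Let $S\subseteq V$, $C=C(S)$ and $|b|\le1$. Then*
$$\mathbb EH(C)=0,\qquad \mathbb E\exp\big(bH(C)-b^2\,\mathrm{vol}\,C\big)\le1 .$$
*The law of $C$ under the weights $\rho\mu$ is obtained by reweighting with $\Lambda_\rho=\rho^{\omega(E_C)}e^{(1-\rho)\mu(E_C)}$.*

*Proof:* Starting from $S$, reveal one at a time the values $\omega_e$ of edges touching the vertices reached so far. Exactly the edges of $E_C$ are revealed. At each step, conditionally on the past, $\mu_e-\omega_e$ has mean zero, and
$$\mathbb E e^{b(\mu_e-\omega_e)}=e^{\mu_e(b+e^{-b}-1)}\le e^{b^2\mu_e}.$$
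The likelihood ratio of the step is $\rho^{\omega_e}e^{(1-\rho)\mu_e}$. The number of steps is bounded, so optional stopping gives all three assertions. □

It follows that, for $\ell\ge1$ and $0<b\le1$,
$$\mathbb E\big[e^{|H(C)|/\sqrt\ell};\ \mathrm{vol}\,C\le\ell\big]\le2e,\qquad \mathbb E\big(H(C)-b\,\mathrm{vol}\,C\big)_+\le 1/b.\tag{2}$$

After $C(S')$ has been explored, the edges not touching it form a *residual* network with its usual law. If $B$ is a union of clusters disjoint from $C(S')$, the value of $H$ computed in the residual network is
$$H'(B)=H(B)-\mu(B,C(S')).\tag{3}$$
The preceding inequalities stay true when vol is increased. We may therefore keep the original vol when applying them to residual or thinned networks.

**Lemma 4.2** *Let $b,g\in(0,1]$ and $p\ge0$. With probability at least $1-e^{-p}$ the following holds for every $j$, every family $\mathcal C$ of $j$ clusters of volume at least $1$, and every subfamily $\mathcal C_0$. The edges joining a member of $\mathcal C_0$ to a different member of $\mathcal C$ have weight at most*
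$$4b\sum_{C\in\mathcal C_0}\mathrm{vol}\,C+\frac4b\big(p+4gn+j\ln(2/g)\big).$$

*Proof:* For $S,S'\subseteq V$, put
$$Z=\exp\big(\tfrac b2\,\mu(C(S),C(S'))-b^2\,\mathrm{vol}\,C(S)\big)$$
if $C(S)$ and $C(S')$ are disjoint, and $Z=0$ otherwise. By (3), the Cauchy–Schwarz inequality and Lemma 4.1, applied to $H$ with $b$ and to $H'$ with $-b$, we have $\mathbb EZ\le1$.

Now let $S,S'$ be independent ghost sets of density $g$. With probability at least $1-e^{-p}$ we have $\mathbb E[Z\mid\omega]\le e^p$. For any division of $\mathcal C$ into two parts with unions $B,B'$,
$$\mathbb P\big(C(S)=B,\ C(S')=B'\mid\omega\big)\ge e^{-4gn}(g/2)^j .$$
Hence $\frac b2\mu(B,B')\le b^2\,\mathrm{vol}\,B+p+4gn+j\ln(2/g)$.

Place each member of $\mathcal C_0$ in $B$ independently with probability $1/2$, and all remaining members of $\mathcal C$ in $B'$. Each edge in question lies between $B$ and $B'$ with probability $1/2$. Averaging gives the result. □

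### 4.2 Two estimates for the mean

The next lemma finds a scale at which contacts are rarer than the square-root bound suggests. Such a scale exists because the volume of a cluster cannot belong to many scales at once.

**Lemma 4.3** *For each $\varepsilon\in(0,1)$ there is $t_*>0$ with the following property. For every network there is $t\in[t_*,1/4]$ such that, if $\mathcal G$ has density $g=(t/\varepsilon)^2$ and $|T|\le t_*^4n$, then*
$$\mathbb E\,\mu\big(\Pi_{T\cup\mathcal G}(\omega^t)\big)\lesssim\varepsilon tn .$$

*Proof:* Consider the $J$ largest powers of two $t\le\varepsilon^3/4$, and let $t_*$ be the least of them. We choose $J=J(\varepsilon)$ below. Clusters and $H$ refer to $\omega^t$ and its weights $(1-t)\mu$.

Each edge of $\Pi_{T\cup\mathcal G}$ touches two anchored clusters and has no copies. Therefore
$$(1-t)\,\mu(\Pi_{T\cup\mathcal G})=\sum_{C\text{ anchored}}H(C)-H\big(C(T\cup\mathcal G)\big).$$
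The last term has mean zero. By (2) with $b=t^2$, the clusters meeting $T$ contribute at most $2t^2n+|T|/t^2\le3t^2n$ to the mean. The other clusters contribute at most
$$\sum_v\deg v\ \mathbb E\big[\min(g,1/\mathrm{vol}\,C_v)\,H(C_v)_+\big].$$

Split this expectation according to the position of $\mathrm{vol}\,C_v$ relative to $I_t=(\varepsilon^6t^{-2},\,\varepsilon^{-6}t^{-2}]$, and apply (2).

- Volumes below $I_t$ give $O(g\varepsilon^3/t)=O(\varepsilon t)$.
- Volumes above $I_t$ give at most $b+\varepsilon^6t^2/b$, which is $2\varepsilon^3t$ for $b=\varepsilon^3t$.
- Volumes in $I_t$ give $O(\varepsilon^{-5}t)\,\mathbb P(\mathrm{vol}\,C_v\in I_t)^{1/2}$, by Cauchy–Schwarz.

Let $q_v(t)$ be the probability that the cluster of $v$ in the unthinned configuration $\omega$ has volume in $I_t$. We have $\Lambda_{1-t}^2=\Lambda_{(1-t)^2}\,e^{t^2\mu(E_C)}$ and $\mathbb E\Lambda_\rho=1$. So Cauchy–Schwarz gives
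$$\mathbb P(\mathrm{vol}\,C_v\in I_t)\le\exp(\varepsilon^{-6}/2)\,q_v(t)^{1/2}.$$
A given volume lies in at most $1+6\log_2(1/\varepsilon)$ of the intervals $I_t$. By Hölder's inequality, one of the $J$ values of $t$ therefore satisfies
$$\sum_v\deg v\ q_v(t)^{1/4}\le2n\Big(\frac{1+6\log_2(1/\varepsilon)}J\Big)^{1/4}.$$
For large enough $J$, the total contribution of $I_t$ is at most $\varepsilon tn$. □

The second estimate says that few contacts are likely to be destroyed by slight thinning. Let $\psi_u(e,\omega)$ be the probability, given $\omega$ and the terminals, that an end of $e$ is in a free cluster of $\omega^u$.

**Lemma 4.4** *Let the terminals be $T\cup\mathcal G$, where $\mathcal G$ has density $g$. For $u\le1/2$,*
$$\mathbb E\sum_{e\in\Pi_{T\cup\mathcal G}(\omega)}\mu_e\,\psi_u(e,\omega)^2\lesssim u^2n\,(1+g^{-1/2}).$$

*Proof:* For $e\in\Pi_{T\cup\mathcal G}(\omega)$, let $R(e,\omega)$ count the copies whose individual deletion frees an end of $e$. For other edges put $R=0$. Differentiating in the deletion probability gives, for $e\in\Pi_{T\cup\mathcal G}(\omega)$,
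$$\psi_u(e,\omega)=\int_0^u\mathbb E[R(e,\omega^t)\mid\omega,\mathcal G]\,\frac{dt}{1-t}.$$
The weights of $\omega^t$ are within a factor two of $\mu$. By Cauchy–Schwarz it is thus enough to show, for every network, that
$$\mathbb E\sum_e\mu_eR(e,\omega)^2\lesssim n(1+g^{-1/2}).$$

For a free cluster $D$, let $o(D)$ be the weight of the edges from $D$ to anchored clusters. Suppose that each of two copies $f,f'$ separates the same end of $e$ from the terminals, with $f$ nearer to $e$. Deleting both leaves distinct free clusters $D,D'$. The edge $e$ joins $D$ to an anchored cluster, $f$ joins $D$ to $D'$, and $f'$ joins $D'$ to an anchored cluster. Applying $j^2\le1+4\binom j2$ at each end of $e$, and then (1) twice, we get
$$\mathbb E\sum_e\mu_eR(e,\omega)^2\lesssim n+\Sigma,\qquad \Sigma:=\mathbb E\sum_{D\ne D'\text{ free}}o(D)\,\mu(D,D')\,o(D').$$

Condition on $\mathcal G$ and on the anchored clusters. Then $o$ is a fixed additive function on the vertex sets of the residual network. Multiply the residual weights by $\rho$, and differentiate at $\rho=1$ the mean of
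$$\sum_Do(D)^2=\sum_vo(\{v\})\,o(C_v).$$
A new copy joining $D$ to $D'$ increases this quantity by $2o(D)o(D')$. So the derivative, averaged over the conditioning, is $\Sigma$. Computing it instead by differentiating $\Lambda_\rho$ gives
$$\Sigma=-\mathbb E\sum_{D\text{ free}}o(D)^2H'(D)\le\sum_v\deg v\ \mathbb E\Big[\frac{o(C_v)^2\,|H'(C_v)|}{\mathrm{vol}\,C_v};\ C_v\text{ free}\Big].$$

Volumes at most $1$ contribute $O(1)$ to the last expectation, by (2) and $o\le\mathrm{vol}$. Now let $\ell=2,4,8,\dots$. The probability that $C_v$ is free with volume in $(\ell/2,\ell]$ is at most $e^{-g\ell/2}$. Since $o=H-H'$, Cauchy–Schwarz and (2) bound the contribution of this event by $O(\sqrt\ell\,e^{-g\ell/4})$. These contributions sum to $O(g^{-1/2})$. □

### 4.3 A bound for high moments

**Theorem 4.5** *There is an absolute constant $c\in(0,1/6]$ such that, for every network, every $T\subseteq V$ and every real $k\ge\max(1,|T|)$,*
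$$\|\mu(\Pi_T(\omega))\|_k\lesssim n^{1/2-c}\,k^{1/2+c}.$$
*In particular, $\mu(\Pi_T)\lesssim n^{1/2-c}k^{1/2+c}$ with probability at least $1-e^{-k}$.*

*Proof:* We find small sets of edges, determined by thinned configurations, that are likely to contain any given edge of $\Pi_T$. Each such set carries a smaller network, to which the bound itself can be applied.

Let $\varepsilon\in(0,1)$, to be fixed at the end. The numbers $r,r',\eta,\alpha,\kappa$ below depend only on $\varepsilon$, and implied constants do not depend on it. Suppose for now that $k\le\kappa n$, where $\kappa\le t_*^4$ is small. In particular $n\ge1/\kappa$.

Take $t$, $g$ and $\mathcal G$ from Lemma 4.3. Choose an integer $r\ge1/t_*$ so large that
$$2e^{-t_*^2r/4}\le\eta:=\varepsilon/(8r)^2 .$$
Put $t_i=2^{-i}t$ for $0\le i\le I$, where $I$ is the first index with $t_I\le1/(4r)$. Then $t_i\ge1/(8r)$, and so $\eta\le\varepsilon2^{-i}t_i$.

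*Step 1: the sets.* Call a cluster *heavy* if it meets $T\cup\mathcal G$, or has volume more than $r$, or has more than $r$ vertices. Otherwise call it *light*. Let $B_0(\omega)$ be the set of edges joining two different heavy clusters. Let $\psi^*_u(e,\omega)$ be the probability, given $\omega$ and $\mathcal G$, that an end of $e$ is in a light cluster of $\omega^u$. For $i\ge1$ put
$$B_i(\omega)=\{e\in B_0(\omega):\psi^*_{2t_i}(e,\omega)>1/2\}.$$

Let $e\in\Pi_T(\omega)$. At each end of $e$, heaviness is witnessed by a tree with at most $r$ edges, so $\psi^*_{t_I}(e,\omega)\le2rt_I\le1/2$. Let $i$ be the least index with $\psi^*_{t_i}(e,\omega)\le1/2$. With conditional probability at least $1/2$ we have $e\in B_0(\omega^{t_i})$. In that event $e\in B_i(\omega^{t_i})$, by the minimality of $i$ and because deleting copies can only increase $\psi^*$. Thus, for every value of $\mathcal G$,
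$$\mu(\Pi_T(\omega))\le2\sum_{i=0}^I\mathbb E\big[\mu\big(\Pi_T(\omega)\cap B_i(\omega^{t_i})\big)\,\big|\,\omega\big].\tag{4}$$

*Step 2: their mean weights.* Put $\Phi_0=\mu(B_0)$, and $\Phi_i=4\sum_{e\in B_0}\mu_e\psi^*_{2t_i}(e,\cdot)^2$ for $i\ge1$. Then $\mu(B_i)\le\Phi_i$.

In any $\omega^{t_i}$, a given vertex has a heavy cluster missing $T\cup\mathcal G$ with probability at most $\eta$. Indeed, the cluster has volume more than $r/4$ and misses $\mathcal G$ with probability at most $e^{-gr/4}$. It has smaller volume and at least $r$ copies with probability at most $e^{-r/2}$, by Lemma 4.1 with $b=-1$.

Also $\psi^*\le\psi$. Lemmas 4.3 and 4.4, with $g^{-1/2}=\varepsilon/t\ge1$, now give
$$\mathbb E\,\Phi_i(\omega^{t_i})\lesssim\varepsilon2^{-i}t_in .$$
Multiply by $2^{i/2}/t_i$ and sum over $i$. It follows that we can fix a value of $\mathcal G$ for which, for all $i$,
$$\mathbb E\,\Phi_i(\omega^{t_i})\lesssim\varepsilon2^{-i/2}t_in.\tag{5}$$

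*Step 3: their moments.* Apply Lemma 4.2 to $\omega^{t_i}$ with $b$ a small multiple of $\eta$, ghost density $b^2$ and $p=b^2n$. Take $\mathcal C=\mathcal C_0$ to be the clusters of volume more than $r'$, of which there are at most $2n/r'$. If $r'\ge r$ is large enough, the edges between such clusters weigh at most $\eta n$, except with probability $e^{-b^2n}$.

Let $\Phi_i'$ be $\Phi_i$ with these edges omitted. Adding one copy changes $\Phi'_i$ by $O(r')$, for the following reasons. The copy merges at most two clusters. An edge enters or leaves the sum only if it touches one of the two whose volume is at most $r'$. Also, on coupling the thinnings, the vertices that cease to be in light clusters have volume at most $2r$. So the total $\mu$-weighted change of $\psi^*$ is at most $2r$.

Given the number of copies, they are i.i.d., so McDiarmid's bounded differences inequality [20] applies to $\Phi'_i$. The conditional mean of $\Phi'_i$ is $O(r')$-Lipschitz in that Poisson number. Consequently there is $\alpha>0$ such that, for large $n$,
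$$\mathbb P\big(\Phi_i(\omega^{t_i})>\mathbb E\Phi_i(\omega^{t_i})+5\eta n\big)\le e^{-\alpha n}.$$
Since $\mu(B_i)\le n$, the exceptional event adds at most $ne^{-\alpha/\kappa}$ to $\|\mu(B_i)\|_k$. This is at most $\eta n$ for small $\kappa$. With (5) we obtain
$$\|\mu(B_i(\omega^{t_i}))\|_k\lesssim\varepsilon2^{-i/2}t_in.\tag{6}$$

*Step 4: self-improvement.* Let $\theta\in[1/3,1/2)$. Let $A_N$ be the supremum of $\|\mu(\Pi_T)\|_k/(n^\theta k^{1-\theta})$ over all instances of the theorem with $n\le N$. It is finite, because $\mu(\Pi_T)\le n$.

Condition on $\omega^{t_i}$, which determines $B_i=B_i(\omega^{t_i})$, and on the copies of $\omega-\omega^{t_i}$ outside $B_i$. Contract all these copies. What remains is a network with edge set $B_i$, weights $t_i\mu$ and at most $k$ terminals. Its edges joining different anchored clusters are exactly those of $\Pi_T(\omega)\cap B_i$. Hence
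$$\|\mu(\Pi_T\cap B_i)\|_k\le t_i^{-1}A_N\,k^{1-\theta}\,\|t_i\,\mu(B_i)\|_k^\theta .$$
Together with (4) and (6), this gives
$$\frac{\|\mu(\Pi_T)\|_k}{n^\theta k^{1-\theta}}\lesssim A_N\,\varepsilon^\theta\sum_i2^{-i\theta/2}\,t_i^{2\theta-1}\lesssim A_N\,\varepsilon^{1/3}(8r)^{1-2\theta}.$$

First fix a sufficiently small absolute $\varepsilon$, which fixes $r$ and $\kappa$. Then fix $\theta<1/2$ with $(8r)^{1-2\theta}\le2$. The ratio above is then at most $A_N/2$. If instead $k>\kappa n$, the ratio is trivially at most $1/\kappa$. So $A_N\le\max(A_N/2,1/\kappa)$, and hence $A_N\le1/\kappa$ for every $N$.

Take $c=1/2-\theta$. The last assertion follows from Markov's inequality. □

## 5 From percolation to the leave-one-out estimate

Throughout this section $n^{-1/2}\le s\le1$ and $p=s^2n$.

### 5.1 Stability of the error

Two clusters $C,C'$ are merged by new copies at rate $\mu(C,C')$, and their merger lowers $U$ by the same amount. This leads us to consider
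$$\Gamma(\omega)=\sum_{\{C,C'\}}\mu(C,C')\min\big(\mu(C,C'),1/s\big),$$
where the sum is over unordered pairs of distinct clusters.

**Lemma 5.1** *There is an absolute constant $c_0$ such that $\mathbb P(\Gamma>c_0n)\lesssim\exp(-ps^{-c/2})$.*

*Proof:* Let $M(x)$ be the sum of $\mu(C,C')$ over the pairs with $\mu(C,C')\ge x$. Then $M\le n$ and $\Gamma=\int_0^{1/s}M(x)\,dx$. We show that, for $x_0\le x\le1/s$ with $x_0$ absolute,
$$M(x)\lesssim nx^{-1-c/2}\quad\text{except with probability }2\exp(-nx^{-2+c/2}).\tag{7}$$
Summing over powers of two then proves the lemma. Put $\ell=x^{2-c}$.

First consider the edges between two clusters of volume more than $\ell$. Let $\mathcal G$ have density $1/\ell$, and let $k=20n/\ell$. Given $\omega$, the probability that such an edge lies in $\Pi_{\mathcal G}$ and that $|\mathcal G|\le k$ is at least $(1-1/e)^2-1/10>1/4$. So the weight of these edges is at most
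$$4\,\mathbb E\big[\mu(\Pi_{\mathcal G});\,|\mathcal G|\le k\,\big|\,\omega\big].$$
By Theorem 4.5 this has $L^k$ norm $O(n\ell^{-1/2-c})=O(nx^{-1-c})$. It is therefore $O(nx^{-1-c})$ except with probability $e^{-k}$.

Let $W$ be the contribution to $M(x)$ of the remaining pairs. There are at most $W/x$ of them. Let $\mathcal C$ consist of the clusters in these pairs, all of which have volume at least $x$. Let $\mathcal C_0$ consist of those of volume at most $\ell$. Apply Lemma 4.2 with $b=x/(32\ell)$ and $g=x^{-2}$. Except with probability $\exp(-nx^{-2+c/2})$,
$$W\le\frac W4+\frac{20}b\,nx^{-2+c/2}+\frac{256\ln(2x^2)}{x^c}\,W .$$
For large $x_0$ the last term is at most $W/4$. Hence $W\lesssim nx^{-1-c/2}$, and (7) follows. □

Let $(\sigma_t)_{t\ge0}$ be a process of new copies, independent of $\omega$, in which $e$ arrives at rate $\mu_e$. Put $\Delta_s=U(\omega)-U(\omega+\sigma_s)$.

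**Theorem 5.2** *There is an absolute constant $c_1\ge1$ such that*
$$\mathbb P(\Delta_s>c_1sn)\le3e^{-p}.$$
*Moreover, $\mathbb E\,e^{4s\Delta_s}\le e^{O(p)}$.*

*Proof:* Since $\Delta_s\le n$, we may assume for the first assertion that $s$ is less than a small absolute constant. Put $k=\lfloor(4c_0+3)p\rfloor+1$.

We begin with a union bound over deletions. Suppose that, for each fixed multiset $R$ of at most $k$ edges, a property of $(R,\omega+\sigma_t)$ has probability at most $q$, where $t\le s$. By (1), the probability that $(R,\omega+\sigma_t-R)$ has the property for some $R\subseteq\sigma_t$ with $|R|\le k$ is at most
$$q\sum_{j\le k}\frac{(sn)^j}{j!}\le q\,s^{-k}e^{p}.\tag{8}$$
If $q\lesssim\exp(-ps^{-c/2})$, this is at most $se^{-p}$, because $s$ is small and $p\ge1$.

Call a time $t\le s$ *bad* if $\Gamma(\omega+\sigma_t-R)>2c_0n$ for some such $R$. By Lemma 5.1 for the weights $(1+t)\mu$, and by (8), each time is bad with probability at most $se^{-p}$. So the bad times have Lebesgue measure at most $s^2$, except with probability $e^{-p}$.

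Define a modified process $\omega'_t$, starting from $\omega$. An arriving copy is *rejected* if it joins two clusters $C,C'$ of the modified process with $\mu(C,C')>1/s$. Otherwise it is added. Let $R_t$ consist of the rejected copies, so that $\omega'_t=\omega+\sigma_t-R_t$. The process
$$Z_t=s\big(U(\omega)-U(\omega'_t)\big)+|R_t|$$
has jumps in $[0,1]$, and its mean rate of increase is $s\Gamma(\omega'_t)$. Since $e^y-1\le2y$ on $[0,1]$, the process $\exp\big(Z_t-2s\int_0^t\Gamma(\omega'_u)\,du\big)$ is a supermartingale.

Let $\tau$ be the time of the $k$th rejection, or $s$ if that is earlier. We always have $\Gamma\le n/s$. So, except with probability $2e^{-p}$,
$$Z_\tau\le p+2s\big(2c_0sn+s^2\cdot n/s\big)=(4c_0+3)p<k.$$
In that event $\tau=s$, $|R_s|<k$, and $U(\omega)-U(\omega'_s)\lesssim sn$.

It remains to restore the rejected copies. Let $T(R)$ be the set of ends of the edges in $R$. An edge that is external in $\omega'_s$ but not in $\omega+\sigma_s$ belongs to $\Pi_{T(R_s)}(\omega'_s)$. For fixed $R$, apply Theorem 4.5 with the moment $ps^{-c/2}\ge2k$. It gives
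$$\mu\big(\Pi_{T(R)}(\omega+\sigma_s)\big)\lesssim ns^{(2-c/2)(1/2+c)}\le sn,$$
except with probability $\exp(-ps^{-c/2})$. By (8), we get $U(\omega'_s)-U(\omega+\sigma_s)\lesssim sn$ outside a further event of probability $e^{-p}$. This proves the first assertion.

For $y\ge1$ we have $\Delta_s\le\min(\Delta_{ys},n)$. Hence $\mathbb P(\Delta_s>c_1ysn)\le3e^{-y^2p}$, and integration gives the second assertion. □

### 5.2 Counting bridges

**Theorem 5.3** *There is an absolute constant $c_2$ such that*
$$\mathbb P\big(|U(\omega)-L(\omega)|>c_2sn\big)\le2e^{-p}.$$

*Proof:* For a bounded function $\varphi$, put
$$Y_\varphi(\omega)=\sum_{e\in\omega}\varphi(e,\omega-e)-\sum_e\mu_e\varphi(e,\omega).$$
By (1),
$$\mathbb E[Y_\varphi F]=\mathbb E\sum_f\mu_f\,\varphi(f,\omega)\big(F(\omega+f)-F(\omega)\big).\tag{9}$$
Also, since $e^{sW}\ge e^{sX}+s(W-X)e^{sX}$,
$$\mathbb E[Xe^{sX}]\le\mathbb E[We^{sX}]\quad\text{implies}\quad\mathbb Ee^{sX}\le\mathbb Ee^{sW}.\tag{10}$$

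Let $\chi(e,\omega)$ indicate that $e$ is external. Let $q(e,\omega)$ be the probability, given $\omega$, that $e$ is external in $\omega$ but not in $\omega+\sigma_s$. Put
$$D=\sum_e\mu_eq(e,\omega)=\mathbb E[\Delta_s\mid\omega].$$
By Theorem 5.2 and Jensen's inequality, $\mathbb Ee^{4sD}\le e^{O(p)}$.

*The tail of $U-L$.* Let $X=U-L=-Y_\chi$. Suppose we add an edge $f$ joining distinct clusters $C,C'$. It becomes a bridge, and no other copy changes status. So $X$ decreases by $1+\mu(C,C')$. Since $1-e^{-s\mu(C,C')}\le q(f,\omega)$, formula (9) gives
$$\mathbb E[Xe^{sX}]\le\mathbb E\big[(sn+D)e^{sX}\big].$$
By (10), $\mathbb Ee^{sX}\le e^{O(p)}$. Markov's inequality gives $X\lesssim sn$ except with probability $e^{-p}$.

*The tail of $L-U$.* Large mergers now work against us, so we smooth the indicator. Put
$$\varphi(e,\omega)=\frac1s\int_0^s\mathbb E[\chi(e,\omega+\sigma_t)\mid\omega]\,dt,\qquad Y=Y_\varphi .$$
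Then $\varphi$ is non-increasing in $\omega$, and $\varphi\le\chi\le\varphi+q$. In any configuration, the amount by which adding $f$ lowers $U$ equals the rate at which $f$ ceases to be external. Therefore
$$\sum_e\mu_e\big(\varphi(e,\omega)-\varphi(e,\omega+f)\big)=q(f,\omega)/s .$$
It follows that $s\big(Y(\omega+f)-Y(\omega)\big)\le s+q(f,\omega)\le2$. As $e^y-1\le4y$ on $[0,2]$, formula (9) gives
$$\mathbb E[Ye^{sY}]\le\mathbb E\big[4(sn+D)e^{sY}\big].$$
By (10), $\mathbb Ee^{sY}\le e^{O(p)}$.

Let $\omega^+=\omega+\sigma_s$. Given $\omega^+$, its copies belong to $\omega$ independently with probability $1/(1+s)$. The ends of a bridge of $\omega^+$ are disconnected in every subset of the other copies. Using $\chi\le\varphi+q$, we obtain
$$\frac{L(\omega^+)}{1+s}\le\mathbb E\Big[\sum_{e\in\omega}\varphi(e,\omega-e)+Y'\,\Big|\,\omega^+\Big],\qquad Y':=\frac1s\sum_{e\in\sigma_s}q(e,\omega).$$
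Since $\sum_e\mu_e\varphi(e,\omega)\le U(\omega)=U(\omega^+)+\Delta_s$, this yields
$$\frac{L(\omega^+)}{1+s}-U(\omega^+)\le\mathbb E\big[Y+\Delta_s+Y'\,\big|\,\omega^+\big].\tag{11}$$

The Poisson moment generating function gives $\mathbb Ee^{sY'}\le\mathbb Ee^{2sD}\le e^{O(p)}$. By the inequalities of Jensen and Hölder, the left side of (11) has exponential moment $e^{O(p)}$ at $s/3$. As $U\le n$, we conclude that $L(\omega^+)-U(\omega^+)\lesssim sn$ except with probability $e^{-p}$.

Finally, $\omega^+$ has weights $(1+s)\mu$. Starting from the weights $\mu/(1+s)$ gives the required bound for the original network. □

## 6 Error bounds for learning CBI

We return to a case base of exactly $m$ cases.

**Theorem 6.1** *There is an absolute constant $A$ with the following property. For all countable measurable partitions of $\mathcal X$ and $\mathcal Y$, every distribution $Q$, every $m\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
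$$\left|\mathrm{err}(h^\xi)-\frac{L(\xi)}m\right|\le A\sqrt{\frac{\ln(2/\delta)}m}.$$

*Proof:* Regard $Q$ as a distribution on pairs of cells. Conditioning it on a finite set of probability $1-\eta$ changes every error by at most $\eta$, and changes the law of $\xi$ by at most $m\eta$ in total variation. We may therefore assume that $Q$ has finite support.

Take the network with $\mu=mQ$ and $n=m$. Draw an infinite i.i.d. sequence of cases, and let $U_j,L_j$ refer to its first $j$ terms. Then $U_m=m\,\mathrm{err}(h^\xi)$, and both $U_j$ and $L_j-j$ are non-increasing in $j$. Let $m^{-1/2}\le s\le1/12$, and put $k=\lfloor\sqrt m\rfloor\le sm$ and $W=U_{m-k}-U_{m+k}$.

Let the cases arrive at the times of an independent Poisson process of rate $m$. By Chebyshev's inequality, with probability at least $2/3$, at most $m-k$ cases have arrived by time $1-4s$ and at least $m+k$ by time $1+4s$. This event is independent of $W$. Theorem 5.2, for the weights $(1-4s)\mu$ and the parameter $8s/(1-4s)$, therefore shows that $W\lesssim sm$ except with probability $O(e^{-s^2m})$.

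Let $N$ be the number of arrivals by time $1$. By monotonicity,
$$U_m-L_m\le U_N-L_N+W+k\quad\text{if }m\le N\le m+k,$$
$$L_m-U_m\le L_N-U_N+W+k\quad\text{if }m-k\le N\le m.$$
Each condition on $N$ is independent of the sequence of cases and has probability bounded below by an absolute positive constant. Theorem 5.3 now gives an absolute $c_3\ge12$ with
$$\mathbb P\big(|U_m-L_m|>c_3sm\big)\le c_3e^{-s^2m}.$$
This is trivially true also for $s>1/12$. Take $s^2=\ln(c_3/\delta)/m$. □

No estimator of $\mathrm{err}(h^\xi)$ has a better rate, for $2^{-m}\le\delta\le1/16$. To see this, let the possible cases form a matching. Give one edge probability $1-a$, where $a\in[1/4,1/2]$, and spread the rest evenly over a very large number of other edges. Except with probability $2^{-m}$, the error is as close to $a$ as we please. The sample says no more about $a$ than $m$ tosses of a coin with bias $a$. The standard lower bound for a coin is of order $\sqrt{\ln(1/\delta)/m}$.

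We now consider arbitrary hypotheses, which need not be consistent or constant on cells. For integers $i,j\ge1$, fix countable measurable partitions of $\mathcal X$ and $\mathcal Y$ into cells of diameter at most $\gamma_1=2^{-i}\,\mathrm{diam}(\mathcal X)$ and $\gamma_2=2^{-j}\,\mathrm{diam}(\mathcal Y)$, respectively. Say that $h$ *fits* a case $(x,y)$ at scale $(i,j)$ if
$$h_1(x)=h_2(y),\qquad w_{h_1}(x)>\gamma_1,\qquad w_{h_2}(y)>\gamma_2 .$$

**Theorem 6.2** *There is an absolute constant $A'$ such that, for every $Q$, $m$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For every hypothesis $h$, with any number of labels, and every scale $(i,j)$,*
$$\mathrm{err}(h)\le\frac bm+A'\sqrt{\frac{r\ln(em/r)+\ln(2ij/\delta)}m}.$$
*Here $r$ is the number of cases that $h$ does not fit, $b$ is the number of bridges in the graph of the cases that it does fit, and $r\ln(em/r)=0$ when $r=0$.*

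*Proof:* The bound is trivial for $r>m/2$. For each scale and each set of $r\le m/2$ indices, apply Theorem 6.1 to the other $m-r$ cases, with failure probability
$$\frac{\delta}{2^{r+1}\binom mr\,i(i+1)\,j(j+1)}.$$
These probabilities sum to at most $\delta$.

Let $\xi'$ consist of the cases fitted by $h$. By the width conditions, $h$ is constant on both cells of each such case, with the same label on the two. It is therefore constant on each occupied component of the graph of $\xi'$. Hence $\mathrm{err}(h)\le\mathrm{err}(h^{\xi'})$. The result follows from $b/(m-r)\le(b+r)/m$ and $\binom mr\le(em/r)^r$. □

Since bridges form a forest, $b$ is less than the number of cells. So, when the cells come from finite covers, the leading term is at most the sum of two covering numbers divided by $m$. It can be far smaller, and it remains informative when the covering numbers are infinite.

## 7 Conclusions

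Hüllermeier asked for the strongest hypothesis consistent with a case base, and Anthony and Ratsaby asked for error bounds that reflect the particular cases observed. For their hypotheses, at any fixed resolution, we have shown that the proportion of bridges gives the error of the strongest hypothesis to within the optimal statistical accuracy. No assumption on the distribution is needed. The proof does not use bipartiteness, so it applies equally to learning an equivalence relation from i.i.d. equivalent pairs.

There are three limitations. The constants are absolute but very large. The cells must be independent of the cases being linked, or selected from a countable list; we have not treated the version in which the same cases also define the cells. Finally, when the assumptions of [2] hold and $m$ is very large compared with the covering numbers, the $1/m$ upper bound proved there is smaller than our deviation term. It would be interesting to find the best form of Theorem 6.1 when the number of bridges is small.
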